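\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\QQ}{{\mathbf Q}}
\newcommand{\EE}{{\mathbf E}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rav}{R_{\rm av}}
\newcommand{\Rmx}{R_{\rm max}}
\newcommand{\sect}[1]{\begin{center}{\large\bf #1}\end{center}}

\begin{document}

\begin{center}
{\large\bf Critical Rate in the Hypothesis Testing Problem with
Information Constraints and a Prior List of Inputs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
Two values $p_0,p_1\in(0,1/2)$ of the crossover probability of a binary
symmetric channel are tested from the output and a short message about the
input, sent by a deterministic helper. Suppose we also hold a list of
$2^{sn}$ possible inputs, arbitrary and unknown to the helper. What message
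rate gives the same Stein exponent as a known input? For error
probabilities averaged over the list, we find this rate for every $s$. For
maximal error probabilities, we find it in two regions of parameters, and
for all $p_0\ne p_1$ we find the value of $s$ at which the list stops
helping. Consequently, a bound on the critical code rate that is obtained
by passing to a subcode can be tight only if the subcodes used reach the
critical rate themselves.
\end{quotation}

\sect{\S\;1. Introduction and main results}

{\bf 1. Statement of the problem}. We start from the model of
\cite{Bur,BAH}, a binary version of the problem in \cite{AC}. A block
$x\in E^n=\{0,1\}^n$ passes through the channel BSC$(p)$,
$$
W_p(y|x)=p^{d(x,y)}(1-p)^{n-d(x,y)},
$$
where $d$ is the Hamming distance. The hypotheses are $H_0:p=p_0$ and
$H_1:p=p_1$. Throughout, $0<p_0,p_1<1/2$ and $p_0\ne p_1$. Put
$\PP=W_{p_0}$ and $\QQ=W_{p_1}$. The statistician sees $y$. The helper sees
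$x$ and names the part containing it in a fixed partition $\{C_i\}$ of
$E^n$ into at most $2^{Rn}$ parts.

Logarithms are binary and $h$ is the binary entropy. If $x$ is known and
the error probability of the first kind tends to zero, then the best
exponent of the error probability of the second kind is
$$
D_0=D(p_0\|p_1)=p_0\log\frac{p_0}{p_1}+(1-p_0)\log\frac{1-p_0}{1-p_1}.
$$
The least $R$ that preserves this exponent is the critical rate
$R_{\rm crit}$.

In \cite{Bur,BAH} nothing is known about $x$ beforehand. Here the
statistician knows that $x$ lies in a {\it list} $L\subseteq E^n$ with
$|L|\le2^{sn}$, $0<s\le1$. The list is arbitrary, and it is chosen after
the partition. On receiving the index $i$, the statistician accepts $H_0$
if $y\in\cA_i$, where $\cA_i$ may depend on $L$. With $i(x)$ the index of
$x$, we require
\begin{equation}\label{req}
\PP(\cA_{i(x)}^c|x)\le\eps,\qquad \QQ(\cA_{i(x)}|x)\le2^{-(D_0-\eps)n}.
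\end{equation}
Under the {\it maximal} criterion \eqref{req} must hold for every $x\in L$.
Under the {\it average} criterion the left-hand sides are averaged
uniformly over $x\in L$. A rate $R$ is {\it sufficient} if for every
$\eps>0$ and all large $n$ one partition allows \eqref{req} for all lists.
Let $\Rmx(s)$ and $\Rav(s)$ be the infima of the sufficient rates. Both are
nondecreasing in $s$, and
$$
\Rav(s)\le\Rmx(s)\le\Rmx(1)=R_{\rm crit}.
$$

{\bf 2. Dual problem and the method of subcodes}. Call a set
$S\subseteq E^n$ {\it testable} if a single set $\cA$ satisfies
\eqref{req} on $S$, under the chosen criterion. Then $1-\Rmx(s)$, or
$1-\Rav(s)$, is the largest rate of a code in which all subcodes of at most
$2^{sn}$ words are testable. Indeed, the largest part of a suitable
partition is such a code. Conversely, $O(n)2^n/|C|$ random shifts of such a
code $C$ cover $E^n$. For $s=1$ this is the duality
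$r_{\rm crit}=1-R_{\rm crit}$ of \cite{Bur,BAH}.

In \cite[\S\,4]{Bur} the critical code rate $r_{\rm crit}$ is bounded from
above by keeping two words of the code, and \cite[\S\,6]{Bur} observes that
a better bound calls for exponentially many words. The functions above say
how many. An argument that looks for an untestable subcode of at most
$2^{sn}$ words can reach the bound $r_{\rm crit}\le1-\Rmx(s)$ and cannot go
below it.

{\bf 3. Main results}. Write $a*p=a(1-p)+(1-a)p$,
$\lambda(p)=\log[(1-p)/p]$ and $\lambda_i=\lambda(p_i)$. For $0\le a\le1/2$
put $b=a*p_0$ and
\begin{equation}\label{defJ}
J(a)=\begin{cases}
h(b)-h(p_0), & p_1<p_0,\\[2pt]
\min\limits_\pi\{I(\pi)+\lambda_1(\tau(\pi)-p_0)\}, & p_0<p_1.
\end{cases}
\end{equation}
Here $\pi$ runs over the joint laws of two bits with means $a$ and $b$,
$I(\pi)$ is their mutual information, and $\tau(\pi)$ is the probability
that they differ. Both $J$ and $\varphi=h-J$ are continuous, vanish at $0$
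and increase strictly (see Appendix). Moreover,
$$
r_0:=J(1/2)=\begin{cases}1-h(p_0),&p_1<p_0,\\
1-h(p_0)-D_0,&p_0<p_1.\end{cases}
$$

T h e o r e m \,1. {\it Let $0<p_0,p_1<1/2$, $p_0\ne p_1$. For
$0<s\le r_0$,
\begin{equation}\label{main}
\Rav(s)=h(a)-s,\qquad\text{where } J(a)=s.
\end{equation}
For $s\ge r_0$ we have $\Rav(s)=1-r_0$.}

For example, $p_0=0.1$ and any $p_1<p_0$ give
$$
\begin{array}{ccccccc}
s&0.049&0.115&0.211&0.358&0.456&\ge0.531\\
\Rav(s)&0.093&0.171&0.258&0.364&0.425&0.469
\end{array}
$$

T h e o r e m \,2. {\it Let $0<p_0,p_1<1/2$, $p_0\ne p_1$.

{\rm(a)} $\Rmx(s)=1-r_0$ for $s\ge r_0$, and $\Rmx(s)<1-r_0$ for $s<r_0$.
As $s\to0$, both $\Rav(s)$ and $\Rmx(s)$ have the exact order $s\log(1/s)$.

{\rm(b)} If $p_0<p_1$ and $h(p_1*p_1)-h(p_0)-D_0<s\le r_0$, then
\begin{equation}\label{mainb}
\Rmx(s)=h(a)-s,\qquad\text{where } h(a*p_0)=h(p_0)+D_0+s,\quad a\le1/2.
\end{equation}

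{\rm(c)} For every $p_0$ and $0<s<1-h(p_0)$ there is $p^*<p_0$ such that
$\Rmx(s)$ is given by \eqref{main} whenever $p^*\le p_1<p_0$.}

By part (a), $r_{\rm crit}=r_0$, and the method of subcodes reaches this
value only with $2^{(r_0-o(1))n}$ words. Subcodes of subexponential size
give only $r_{\rm crit}\le1$. For $s<r_0$ outside the regions (b) and (c)
we do not determine $\Rmx(s)$.

{\it Remark} 1. Earlier results concern $s=1$. The inequality
$R_{\rm crit}\le1-r_0$ comes from random binning \cite{SHA,BAH,Wat}. For
$p_1<p_0$, equality is stated in \cite[Theorem 1]{Bur} for small $p_1$ and
is announced there for all $p_1<p_0$. It also follows from the general
converse in \cite[Theorem 5]{WW} together with \cite[Proposition 2]{Wat}.
(The authors of \cite{WW} credit that converse to independent work cited
there.) Our subject is the range $s<r_0$, for which we know of no earlier
result. Receivers with prior knowledge that the sender lacks appear in
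Ahlswede's $K$-separating codes \cite{Ahl} and in compression with
uncertain priors \cite{HS}. In those problems the task is to recover a
message.

{\it Remark} 2. The main difficulty is that one partition must serve a
doubly exponential number of lists. We show that a sizable portion of a bad
list lies in a set determined by a much shorter sample, and we take the
union bound over samples. This is the principle of the container method
\cite{BMS,ST}. The sampling step is in the spirit of channel resolvability
\cite{HV}.

Small subcodes are treated in \S\,2. The lower bound of Theorem 1 is proved
in \S\,3. The partition is constructed in \S\,4 and gives the upper bound
in \S\,5. Theorem 2 is proved in \S\,6. The Appendix contains the
properties of $J$ and an expansion inequality.

Below, $\mu_S$ is the uniform distribution on $S$, and $\mu W$ is the
output law of a channel $W$ with input law $\mu$. Put
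$$
B_S(\tau)=\{y:d(y,S)\le\tau n\},\qquad
SL_x(p)=\{y:|d(x,y)-pn|\le n^{2/3}\}.
$$
Then $\PP(SL_x(p_0)|x)\to1$ and $\QQ(SL_x(p_0)|x)=2^{-D_0n+o(n)}$. For given
$x,y$ put $\Delta(x')=d(x,y)-d(x',y)$, so that
$W_p(y|x')=2^{\lambda(p)\Delta(x')}W_p(y|x)$. The length $n$ is large, and
all $o(\cdot)$ terms are uniform in the words, sets and distributions
involved.

\sect{\S\;2. Small subcodes}

Put $\rho=1-2p_0$ and $c_1=\min\{\rho^2/8,\lambda_1\rho/2\}$.

P r o p o s i t i o n \,1. {\it Fix $\omega,\eps>0$. For large $n$, every
set $S$ with minimum distance at least $\omega n$ and
$|S|\le2^{c_1\omega n}$ is testable under the maximal criterion.}

{\sl Proof}. For $x\in S$ let $\cA_x$ consist of those $y\in SL_x(p_0)$ for
which $\Delta(x')\le-\rho\omega n/2$ for all $x'\in S\setminus\{x\}$. Let
$\cA=\bigcup_x\cA_x$. Under $\PP(\cdot|x)$ the variable $-\Delta(x')$ is a
sum of $d(x,x')$ independent signs with mean $\rho$. By Hoeffding's
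inequality, $\PP(\cA^c|x)\le o(1)+|S|e^{-\rho^2\omega n/8}\to0$. Also, for
$x'\in S$,
$$
\QQ(\cA|x')\le\bigl(1+|S|2^{-\lambda_1\rho\omega n/2}\bigr)2^{-D_0n+o(n)}
=2^{-D_0n+o(n)}.\qquad\Box
$$

{\it Remark} 3. Let $p_1<p_0$ and take two words at distance $\omega n$,
where $\omega*p_1=p_0$. Under $H_1$ the output of one word falls into the
slice around the other with probability tending to $1$. The formula of
\cite[Lemma 1]{Bur} therefore gives the exponent $0$, whereas Proposition 1
gives $D_0$. That formula evaluates the union of complete slices, while a
good test omits a small piece of each slice. Thus the two-word argument of
\cite[\S\,4]{Bur} has a gap, although its conclusion agrees with
Theorem~2(a).

\sect{\S\;3. Lower bound for $\Rav(s)$: spheres}

Let $X$ have law $\mu$, and let $Y$ be its output through $\PP$. For any
law $\nu$,
\begin{equation}\label{ident}
D(\mu\PP\|\nu\QQ)=H(X|Y)-H(X)-nh(p_0)-\EE\log\nu\QQ(Y).
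\end{equation}
If $\mu\PP(\cA^c)\le\eps$ and $\nu\QQ(\cA)\le2^{-(D_0-\eps)n}$, then data
processing gives
\begin{equation}\label{dp}
D(\mu\PP\|\nu\QQ)\ge(1-\eps)(D_0-\eps)n-1.
\end{equation}

The next lemma is an explicit binary form of the coordinatewise change of
channel used in \cite{WW}.

L e m m a \,1. {\it For any $\mu$ we have
$D(\mu\PP\|\mu\QQ)\le nD_0\bigl[1-\frac12(H(X|Y)/n)^2\bigr]$.}

{\sl Proof}. For $a\in[0,1]$ let $V_a$ be the binary channel that flips $0$
with probability $(1-a)p_0+ap_1$ and flips $1$ with probability
$ap_0+(1-a)p_1$. On an input bit with mean $a$ it has the same output law
as BSC$(p_0)$. By convexity, its conditional divergence from BSC$(p_1)$ on
this input is at most $[(1-a)^2+a^2]D_0$.

Let $U_i=(Y_1,\ldots,Y_{i-1},X_{i+1},\ldots,X_n)$ and
$a_i=\Pr(X_i=1|U_i)$. Define a channel $V$ that produces $y_1,\ldots,y_n$
in turn, passing $x_i$ through $V_{a_i}$ with $a_i$ evaluated at
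$(y_1,\ldots,y_{i-1},x_{i+1},\ldots,x_n)$. By induction on $i$, the vector
$(Y_1,\ldots,Y_i,X_{i+1},\ldots,X_n)$ has the same law under $V$ as under
$\PP$. Hence $\mu V=\mu\PP$. Data processing and the chain rule give
$$
D(\mu\PP\|\mu\QQ)\le D(V\|\QQ\,|\,\mu)\le D_0\sum_i[1-2\EE a_i(1-a_i)].
$$
Finally, $H(X|Y)\le\sum_iH(X_i|U_i)=\sum_i\EE h(a_i)$. Since
$h(a)\le2\sqrt{a(1-a)}$, this yields
$H(X|Y)^2\le4n\sum_i\EE a_i(1-a_i)$. $\qquad\Box$

L e m m a \,2. {\it Let a Markov kernel $K$ be reversible with respect to a
positive distribution $\Pi$. Then for any distribution $q$,}
$$
\sum_yq(y)\log\frac{qK^2(y)}{\Pi(y)}\ge D(qK^2\|\Pi)\ge0.
$$

{\sl Proof}. Put $g=q/\Pi$. In $L^2(\Pi)$, Jensen's inequality gives
$\langle g,\log K^2g\rangle\ge\langle g,K\log Kg\rangle
=\langle Kg,\log Kg\rangle=D(qK\|\Pi)$. Now apply data processing.
$\qquad\Box$

P r o p o s i t i o n \,2. {\it Let $S$ lie on a sphere of radius $an$,
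$0<a<1/2$, and let $|S|\ge2^{(J(a)+\zeta)n}$, $\zeta>0$. Then}
$$
D(\mu_S\PP\|\mu_S\QQ)\le n\bigl(D_0-\min\{\zeta/2,\,D_0\zeta^2/8\}\bigr).
$$

{\sl Proof}. Put $\mu=\mu_S$ and move the center to $0$. The mean weight of
$Y$ is $bn$, so $H(Y)\le nh(b)$. If $p_1<p_0$, then
$H(X|Y)=\log|S|+nh(p_0)-H(Y)\ge\zeta n$, and Lemma 1 applies.

Let $p_0<p_1$. The minimizer in \eqref{defJ} has the form
$\pi(x,y)\propto2^{-ux-vy-\lambda_1(x\oplus y)}$ (see Appendix). Let $V$ be
the memoryless channel $\pi(y|x)$. The laws with means $a,b$ form a
segment, on which $\pi_{00}\pi_{11}/(\pi_{01}\pi_{10})$ is strictly
monotone. This ratio equals $1$ for independent bits, $2^{2\lambda_1}$ for
$\pi$, and $2^{2\lambda_0}$ for bits connected by BSC$(p_0)$. So $\pi$ is a
mixture of the first and the last of these laws. Therefore $V=\PP K^2$,
where $K$ keeps each bit with a fixed probability and otherwise redraws it
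with mean $b$. Lemma 2, with $\Pi$ the law of $n$ independent bits with
mean $b$, gives
$$
\EE\log\mu V(Y)\ge\EE\log\Pi(Y)=-nh(b).
$$
For one letter, $\log(V/\QQ)$ is a function of the input plus a function of
the output. All words of $S$ have weight $an$. Hence
\begin{equation}\label{psi}
\EE\log\frac{\mu V(Y)}{\mu\QQ(Y)}=n\,\EE_\pi\log\frac V\QQ
=n[J(a)+h(p_0)+D_0-h(b)].
\end{equation}
Now \eqref{ident} yields $D(\mu\PP\|\mu\QQ)\le H(X|Y)+(D_0-\zeta)n$. Use
this bound if $H(X|Y)\le\zeta n/2$, and Lemma 1 otherwise. $\qquad\Box$

{\sl Proof of the lower bound in Theorem 1}. By monotonicity we may take
$s\le r_0$. Let $J(a_s)=s$ and $R<\varphi(a_s)$. Choose $0<a<a_s$ and
$\zeta>0$ with $J(a)+2\zeta<\min\{s,h(a)-R\}$. The largest part of any
partition has at least $2^{(1-R)n}$ words. Averaging over centers, as in
the Elias bound, we find $2^{(h(a)-R)n-o(n)}$ of them on a sphere of radius
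$\lfloor an\rfloor$. Take $\lceil2^{(J(a)+2\zeta)n}\rceil$ of these words
as the list. For small $\eps$, Proposition 2 and \eqref{dp} exclude
\eqref{req}. $\qquad\Box$

\sect{\S\;4. Random partition}

{\bf 1. Construction}. Fix $0<R<1$ and put $N=\lceil2^{Rn}\rceil$. The
inverse $h^{-1}$ takes values in $[0,1/2]$.

L e m m a \,3. {\it For each $m\ge1$ let $\cG_m$ be a family of at most
$2^{4nm}$ subsets of $E^n$. There is a partition into at most $13n^2N$
parts such that every part $C$ has minimum distance at least $h^{-1}(R)n$
and satisfies}
\begin{gather}
|C\cap\Gamma|\le6|\Gamma|/N+6nm,\qquad m\ge1,\ \Gamma\in\cG_m,\label{P1}\\
W_p\bigl(B_{C\setminus\{x\}}(\tau)\,|\,x\bigr)\le12n\,2^{(h(\tau)-R)n},
\qquad x\in C,\ \ p,\tau\le1/2.\label{P2}
\end{gather}

{\sl Proof}. Add all spheres to $\cG_1$. Color the words independently and
uniformly with $N$ colors. A binomial variable $Z$ satisfies
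$\Pr(Z\ge t)\le2^{-t}$ for $t\ge6\EE Z$. So \eqref{P1} fails for some color
class with probability at most $2N\sum_m2^{-2nm}<1$. Fix a coloring for
which it holds.

Join two words of the same color if their distance $j$ satisfies
$\binom nj\le N$. By \eqref{P1} for spheres, all degrees are at most
$12n^2$. Refine the partition by a proper coloring of this graph with
$13n^2$ colors. This gives the distance bound. Moreover, for every $j\ge1$
a word now has at most $12n\binom nj/N$ words of its part at distance $j$.
The left-hand side of \eqref{P2} is therefore at most
$(12n/N)\sum_{x'\in E^n}W_p(B_{x'}(\tau)|x)=12n|B_x(\tau)|/N$. $\qquad\Box$

From now on $C$ is a part of this partition, and $\eps,\eta>0$ are fixed.
Each argument below puts at most $n2^{3nm}$ sets into $\cG_m$, and these
families do not depend on the partition. The number of arguments used at
once does not grow with $n$, so Lemma 3 serves all of them.

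{\bf 2. Samples}. For a function $k:E^n\times E^n\to[0,1]$, a distribution
$\nu$, and a set or tuple of words $T$, put
$$
k_\nu(y)=\sum_x\nu(x)k(x,y),\qquad k_T(y)=\sum_{x\in T}k(x,y).
$$

L e m m a \,4. {\it For every $m$ there is an $m$-tuple $T$ from the
support of $\nu$ such that
\begin{equation}\label{samp}
\tfrac12mk_\nu(y)-n\le k_T(y)\le2mk_\nu(y)+n\qquad\text{for all }y.
\end{equation}
In particular, if $mt\ge8n$, then}
\begin{equation}\label{sand}
\{k_\nu\ge t\}\subseteq\{k_T\ge mt/4\}\subseteq\{k_\nu\ge t/16\}.
\end{equation}

{\sl Proof}. Draw the words independently from $\nu$. For $Z=k_T(y)$ we
have $\EE e^Z\le e^{2\EE Z}$ and $\EE e^{-Z}\le e^{-\EE Z/2}$. So
\eqref{samp} fails with probability at most $2^{n+1}e^{-n}<1$. $\qquad\Box$

{\bf 3. Output sets}. Put $f_p(u)=h(h^{-1}(u)*p)$ for $0\le u\le1$.
Differentiation shows that $0\le f_p'\le1-2p$. We need the following known
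bound on image sizes. For fixed $p\in(0,1/2)$ and $\eps'>0$, if
$W_p(A|x)\ge\eps'$ for all $x\in\Gamma$, then
\begin{equation}\label{image}
\log|A|\ge nf_p\bigl(n^{-1}\log|\Gamma|\bigr)-o(n).
\end{equation}
Indeed, by the blowing-up lemma \cite{AGK}, the $n^{2/3}$-neighborhood of
$A$ has probability $1-o(1)$ for each $x\in\Gamma$. Its size is
$2^{o(n)}|A|$, so $H(\mu_\Gamma W_p)\le\log|A|+o(n)$. It remains to use
Mrs.\ Gerber's lemma \cite{WZ}, which states that
$H(\mu W_p)\ge nf_p(H(\mu)/n)$.

The next lemma says that, for certain output sets, a subset of $C$ obeys
\eqref{image} as if it were $N$ times larger.

L e m m a \,5. {\it Fix $p$ and $k$. The families $\cG_m$ can be chosen so
that the following holds. Let $S\subseteq C$, $|S|=2^{\sigma n}$,
$R+\sigma\le1$. Let $\nu$ be any distribution, and put $g=|S|k_\nu$. If
$\mu_SW_p\{g\ge2^{\eta n}\}\ge\eps$, then}
$$
\log|\{g\ge2^{\eta n}/16\}|\ge nf_p(R+\sigma)-o(n).
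$$

{\sl Proof}. Since $g\le|S|$, we have $|S|\ge2^{\eta n}$. Apply
\eqref{sand} with $m=\lfloor|S|/n^2\rfloor$ and $t=2^{\eta n}/|S|$. The
middle set $A$ satisfies
$\{g\ge2^{\eta n}\}\subseteq A\subseteq\{g\ge2^{\eta n}/16\}$. The set
$$
\Gamma=\{x\in E^n:W_p(A|x)\ge\eps/2\}
$$
is determined by $T$ and $|S|$. Put all such sets into $\cG_m$. At least
$\eps|S|/2$ words of $S$ lie in $\Gamma$, while $6nm\le6|S|/n$. So
\eqref{P1} gives $|\Gamma|\ge\eps N|S|/24$. Apply \eqref{image}.
$\qquad\Box$

C o r o l l a r y. {\it Fix $p$. With suitable $\cG_m$, let $S\subseteq C$
and $|S|=2^{\sigma n}$, where
\begin{equation}\label{cond}
R+\sigma\le1,\qquad f_p(R+\sigma)\ge\sigma+h(p).
\end{equation}
Then $\mu_SW_p(A)\le2\eps$ for every $A$ with
$|A|\le2^{(\sigma+h(p)-2\eta)n}$.}

{\sl Proof}. Let $k(x,y)$ be the indicator of $y\in SL_x(p)$, and let
$\nu=\mu_S$. Then $\sum_yg(y)\le2^{(\sigma+h(p))n+o(n)}$, so the conclusion
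of Lemma 5 is false. Hence $\mu_SW_p\{g\ge2^{\eta n}\}<\eps$. The rest of
$A$ has probability at most
$o(1)+|A|\,2^{\eta n}2^{-h(p)n+o(n)}/|S|=o(1)$. $\qquad\Box$

Since $f_p'<1$, condition \eqref{cond} persists when $\sigma$ decreases.

\sect{\S\;5. Upper bound for $\Rav(s)$}

The statistician treats each set $L\cap C$ separately. So it suffices to
show that all $S\subseteq C$ with $|S|=2^{\sigma n}$, $\sigma\le s$, are
testable. Below, $\delta>0$ is small. Constant factors in front of $\eps$,
$\eta$ and $\delta$ are immaterial.

First take $R=1-r_0$. Let $\cA=B_C(p_0-\delta)^c$ if $p_1<p_0$, and
$\cA=B_C(p_0+\delta)$ if $p_0<p_1$. By \eqref{P2} and the Chernoff bound,
the whole part $C$ is testable under the maximal criterion. This recovers
the known inequality
\begin{equation}\label{known}
\Rmx(1)\le1-r_0.
\end{equation}
Now let $s<r_0$, $J(a_s)=s$ and $R=\varphi(a_s)=h(a_s)-s$.

{\bf 1. Case $p_1<p_0$}. Condition \eqref{cond} holds for $p=p_0$, with
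equality in its second part at $\sigma=s$. Take $\cA=B_S(p_0-\delta)^c$ and
$2\eta=h(p_0)-h(p_0-\delta)$. The Corollary gives
$\mu_S\PP(\cA^c)\le2\eps$. Also $\QQ(\cA|x)\le2^{-D(p_0-\delta\|p_1)n}$ for
all $x\in S$, as required.

{\bf 2. Case $p_0<p_1$}. Take
\begin{equation}\label{defk}
k(x,y)=\min\bigl\{1,2^{(h(p_0)+D_0)n}\QQ(y|x)\bigr\}
=\min\bigl\{1,2^{-\lambda_1(d(x,y)-p_0n)}\bigr\}.
\end{equation}
Since $\QQ(B_x(p_0)|x)\le2^{-D_0n}$, for any $\nu$ and $\cA$ we have
\begin{equation}\label{second}
\nu\QQ(\cA)\le2^{-D_0n}+2^{-(h(p_0)+D_0)n}\sum_{y\in\cA}k_\nu(y).
\end{equation}
As $h(p_0+\delta)\le h(p_0)+\lambda_0\delta$, it follows that
\begin{equation}\label{test}
\nu\QQ(\cA)\le2\cdot2^{-(D_0-\eta-\lambda_0\delta)n}\qquad\text{for}\quad
\cA=B_S(p_0+\delta)\cap\{|S|k_\nu<2^{\eta n}\}.
\end{equation}
With $\nu=\mu_S$, Theorem 1 is thus reduced to the following statement.

P r o p o s i t i o n \,3. {\it With suitable $\cG_m$, every $S\subseteq C$
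with $1\le|S|\le2^{sn}$ satisfies $\mu_S\PP\{k_S\ge2^{\eta n}\}<\eps$.}

{\sl Proof}. Suppose not. Then $|S|=2^{\sigma n}$ with $\sigma\ge\eta$.
Define $a\le a_s$ by $J(a)=\sigma$, and put $b=a*p_0$. We have
$R\ge\varphi(a)$, that is, $R+\sigma\ge h(a)$. Put $t_0=2^{\eta n}/16$ and
$A_0=\{k_S\ge t_0\}$. By Lemma 5, $|A_0|\ge2^{h(b)n-o(n)}$.

We first pass to a nearly minimal subset that still has such a level set.
Let $j\ge0$ be the largest integer for which some $S'\subseteq S$ satisfies
$$
|S'|\le n^{-j}|S|,\qquad|\{k_{S'}\ge32^{-j}t_0\}|\ge2^{-j}|A_0|.
$$
Since $S'$ is nonempty, $j\le n/\log n$. Hence
$t:=32^{-j}t_0=2^{\eta n-o(n)}$, and $|S'|\ge t$. Apply \eqref{sand} to
$\mu_{S'}$ with $m=\lfloor|S'|/n^3\rfloor$ and level $t/|S'|$. We get a set
$A$, determined by $T$, $|S'|$ and $j$, such that
$$
\{k_{S'}\ge t\}\subseteq A\subseteq\{k_{S'}\ge t/16\},\qquad
|A|\ge2^{-j}|A_0|\ge2^{h(b)n-o(n)}.
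$$

Put $w(x)=\sum_{y\in A}k(x,y)$. Let $S''$ consist of the
$\lfloor|S'|/n\rfloor$ words of $S'$ with the largest values of $w$, and
let $w(x^*)$ be the least of these values. By the maximality of $j$, the
inequality $k_{S''}\ge t/32$ holds on less than half of $A$. On the rest of
$A$ we have $k_{S'\setminus S''}\ge t/32$. Summing over $A$ gives
\begin{equation}\label{wstar}
|S'|\,w(x^*)\ge|A|\,t/64.
\end{equation}

The set $\Gamma=\{x\in E^n:w(x)\ge w(x^*)\}$ is determined by $T$, $|S'|$,
$j$ and $x^*$. Put all such sets into $\cG_m$. Since
$S''\subseteq C\cap\Gamma$ and $6nm\le6|S'|/n^2$, inequality \eqref{P1}
gives $|\Gamma|\ge N|S'|/(12n)$. Choose $\Gamma'\subseteq\Gamma$ of size
$\lceil2^{\varphi(a)n}|S'|/(12n)\rceil\le2^{h(a)n}$. By \eqref{wstar},
$$
\sum_{x\in\Gamma'}\sum_{y\in A}k(x,y)\ge\frac{2^{\varphi(a)n}|A|\,t}{768n}
=2^{(\varphi(a)+\eta)n-o(n)}|A|.
$$
But by Lemma 8 of the Appendix this sum is at most
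$2^{\varphi(a)n+o(n)}|A|$, a contradiction. $\qquad\Box$

\sect{\S\;6. Maximal error probabilities}

Here we prove Theorem 2. For $s\ge r_0$, Theorem 1 and \eqref{known} give
$\Rmx(s)=1-r_0$. Next, $J(a)\le h(b)-h(p_0)\le\lambda_0a$. Together with
Theorem 1, Proposition 1 and the distance bound of Lemma 3, this gives for
small $s$
$$
h(s/\lambda_0)-s\le\Rav(s)\le\Rmx(s)\le h(s/c_1).
$$
It remains to prove, for $s<r_0$, the strict inequality in (a) and parts
(b) and (c). In the upper bounds we may assume $L\subseteq C$.

L e m m a \,6. {\it Suppose that for every nonempty $S\subseteq L$ and
every distribution $\nu$ on $L$ there is a set $\cA$ with
$\mu_S\PP(\cA^c)\le\alpha$ and $\nu\QQ(\cA)\le\beta$. Then some set has
maximal error probabilities on $L$ at most $4\alpha$ and $2(n+1)\beta$.}

{\sl Proof}. Fix $\nu$ and start with $S=L$. At least half of the words of
$S$ satisfy $\PP(\cA^c|x)\le2\alpha$. Remove them and repeat. The union of
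the at most $n+1$ sets obtained has $\nu\QQ$-probability at most
$(n+1)\beta$, and its error of the first kind is at most $2\alpha$ on all
of $L$. By the minimax theorem there is a random set $\cA$ with
$\EE\PP(\cA^c|x)\le2\alpha$ and $\EE\QQ(\cA|x)\le(n+1)\beta$ for all
$x\in L$. Take $\{y:\Pr(y\in\cA)\ge1/2\}$. $\qquad\Box$

{\bf 1. Case $p_0<p_1$: upper bound}. Let $0<s<r_0$, and let $R$ be the
right-hand side of \eqref{mainb}. There $a<1/2$, so
$0<R=h(a)-h(a*p_0)+h(p_0)+D_0<1-r_0$. For $\sigma\le s$ we have
$f_{p_0}(R+\sigma)\ge\sigma+h(p_0)+D_0$. Take $k$ from \eqref{defk},
$|S|=2^{\sigma n}$ and any $\nu$. Then
$\sum_y|S|k_\nu(y)\le2^{(\sigma+h(p_0)+D_0)n}$, so Lemma 5 forces
$\mu_S\PP\{|S|k_\nu\ge2^{\eta n}\}<\eps$. The test \eqref{test} and Lemma 6
give $\Rmx(s)\le R$. This proves (a) in the present case and the upper
bound in (b).

{\bf 2. Case $p_0<p_1$: lower bound}. Let $s$ be as in (b), and let $R$ be
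less than the right-hand side of \eqref{mainb}. Decrease $a$ slightly, so
that with $b=a*p_0$
$$
h(a)>R+s,\qquad b\ge p_1*p_1,\qquad\zeta:=h(p_0)+D_0+s-h(b)>0.
$$
Define $a'<a$ by $a'*p_1=b$. Let $C$ now be any code with at least
$2^{(1-R)n}$ words, and let $X$ be uniform on $C$. Consider two laws of
$(X,U,Y)$. Under $P$, the blocks $U$ and $Y$ are obtained from $X$ through
independent channels BSC$(a)$ and BSC$(p_0)$. Under $Q$, the channels are
BSC$(a')$ and BSC$(p_1)$. Let $\mu^u$ and $\nu^u$ be the laws of $X$ given
$U=u$ under $P$ and $Q$.

Under both laws $U\oplus Y$ is independent of $X$ and has independent bits
with mean $b$. Given $U\oplus Y$, each bit of $X$ reaches $Y$ through its
own BSC, for which $1-2\Pr(\text{flip})$ equals
$$
\frac{z\pm(1-2b)/z}{1\pm(1-2b)}.
$$
Here the sign is plus if $U_i=Y_i$, and $z=1-2p_0$ under $P$, $z=1-2p_1$
under $Q$. Both expressions are nonnegative and nondecreasing for
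$z\ge\sqrt{1-2b}$, and $1-2p_0>1-2p_1\ge\sqrt{1-2b}$. So, given
$U\oplus Y$, the $Q$-law of $Y$ is obtained from its $P$-law by a kernel
$K^2$, where $K$ is a product of BSCs. Lemma 2 with uniform $\Pi$ gives
$$
-\EE_P\log Q(U,Y)\le H_Q(U,Y)\le H_Q(U)+nh(b).
$$
Since $a'<a$, we also have $-\EE_P\log Q(U)\ge H_P(U)\ge H_Q(U)$. Therefore
\begin{equation}\label{cross}
-\EE_P\log\nu^U\QQ(Y)\le nh(b).
\end{equation}

Put $M=\lfloor2^{sn-1}\rfloor$. Given $U$, draw $M$ independent words from
$\mu^U$, and let $\mu$ be their empirical law. Taking $X$ to be a random
one of them does not change $P$. With probability tending to $1$ we have
$P(U)\ge2^{-n}/n$ and $W_a(U|X)\le2^{-h(a)n+o(n)}$, and hence
$$
\mu^U(X)=\frac{W_a(U|X)}{|C|P(U)}\le2^{-(h(a)-R)n+o(n)}\le\frac1M.
$$
Also $\EE[\mu(X)|U,X]\le1/M+\mu^U(X)$. By Jensen's inequality,
$\EE H(\mu)\ge sn-o(n)$. Averaging \eqref{ident} and using \eqref{cross},
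we find a realization of $\mu$ and $\nu=\nu^U$ with
\begin{equation}\label{real}
D(\mu\PP\|\nu\QQ)\le H_\mu(X|Y)+(D_0-\zeta)n+o(n).
\end{equation}

Let $S$ be the support of $\mu$. Let $T$ be the $M$-tuple of Lemma 4 for
$\nu$ and the function \eqref{defk}. The list $L=S\cup T\subseteq C$ has at
most $2^{sn}$ words. Suppose that $\cA$ satisfies \eqref{req} for all
$x\in L$, with $\eps$ small. Lemma 1 and \eqref{dp} give
$H_\mu(X|Y)\le\zeta n/2$. Put $\cA'=\cA\cap B_S(p_0+n^{-1/3})$, so that
$\mu\PP(\cA')\ge1-2\eps$. By \eqref{samp}, $k_\nu\le2(k_T+n)/M$. Now
\eqref{second} yields
$$
\nu\QQ(\cA')\le2^{-D_0n}+2\max_{x\in T}\QQ(\cA|x)
+\frac{2n|\cA'|}{M}\,2^{-(h(p_0)+D_0)n}\le2^{-(D_0-2\eps)n}.
$$
For small $\eps$, inequality \eqref{dp} with $2\eps$ contradicts
\eqref{real}. This proves (b).

{\it Remark} 4. The quantity \eqref{psi} is a conditional divergence, and
it is positive for $a<1/2$ because $b\ne a*p_1$. Hence $\Rmx(s)>\Rav(s)$ in
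region (b) when $s<r_0$, although the two criteria agree at $s=1$.

{\bf 3. Case $p_1<p_0$}. Return to the partition of Lemma 3. Let
$S\subseteq L\subseteq C$ with $|S|=2^{\sigma n}$, and let $\nu$ be a
distribution on $L$. Let $X$ be uniform on $S$, with output $Y$ through
$\PP$. For $\xi>0$ put
$$
\ell_i=\ell_i(X,Y)=|S|\sum_{x'\ne X:\ \Delta(x')\le\xi n}
\nu(x')2^{\lambda_i\Delta(x')},\qquad i=0,1.
$$
We need to bound $\ell_1$. The next lemma shows that if $S$ tolerates
additional noise, then $\ell_0$ is exponentially small.

L e m m a \,7. {\it For every $\omega>0$ there are $\xi\in(0,p_0)$ and
$\gamma\in(0,1)$, depending only on $p_0$ and $\omega$, with the following
property. Let $h^{-1}(R)\ge\omega$, fix $c\in[0,1/4]$, and let \eqref{cond}
hold for $p=p_0*c$. Then, with suitable $\cG_m$,
$$
\Pr\{\ell_0\le2^{(3\eta-\gamma c)n}\}\ge1-3\eps.
$$
For $c=0$ this holds even without the restriction $\Delta(x')\le\xi n$.}

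{\sl Proof}. Pass $Y$ through BSC$(c)$ to get $Y'$. Define $\Delta'(x')$
from $X,Y'$, and put
$\ell'=|S|\sum_{x'\ne X}\nu(x')2^{\lambda(p)\Delta'(x')}$. The set where
$|S|\nu W_p>2^{(2\eta-h(p))n}$ has at most $2^{(\sigma+h(p)-2\eta)n}$
points. By the Corollary,
$$
\ell'\le|S|\,\nu W_p(Y')/W_p(Y'|X)\le2^{3\eta n}
$$
with probability at least $1-2\eps-o(1)$. This settles the case $c=0$.

Let $c>0$, and put $\kappa^2=p_0(1-p_0)/[p(1-p)]$. Note that
$p(1-p)=p_0(1-p_0)+\rho^2c(1-c)$. So we can choose $\gamma$ and then $\xi$
such that for all $c\le1/4$
$$
\kappa^\omega\le2^{-4\gamma c},\qquad
0\le[\lambda_0-(1-2c)\lambda(p)]\,\xi\le\gamma c.
$$
Given $X,Y$, the variable $\Delta'(x')$ is a sum of independent signs with
total mean $(1-2c)\Delta(x')$. Hence each term of $\ell_0$ satisfies
$\lambda_0\Delta\le\lambda(p)\Delta'+2\gamma cn$ with conditional
probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$
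such terms make up at least half of $\ell_0$. In that event
\begin{equation}\label{half}
\ell_0\le2\cdot2^{\gamma cn}|S|\sum_{x'\ne X}\nu(x')\,
2^{(\lambda_0\Delta(x')+\lambda(p)\Delta'(x'))/2}.
\end{equation}
Given $X,Y'$, the bits of $Y$ are independent. A position where $x'$
differs from $X$ contributes the factor $\sqrt{p_0(1-p_0)}/W_p(Y_i'|X_i)$
to the conditional mean of $2^{\lambda_0\Delta(x')/2}$. Therefore
$$
\EE\bigl[2^{\lambda_0\Delta(x')/2}\,\big|\,X,Y'\bigr]
=\kappa^{d(X,x')}\,2^{\lambda(p)\Delta'(x')/2}.
$$
Since $d(X,x')\ge\omega n$, the right-hand side of \eqref{half} has
conditional mean at most $2\cdot2^{-3\gamma cn}\ell'$. So
$\ell_0\le2^{-\gamma cn}\ell'$ with probability $1-o(1)$. $\qquad\Box$

Call a pair $(x,y)$ with $x\in S$ {\it good} if
$$
y\in SL_x(p_0),\qquad\nu(x)\le n/|S|,\qquad\ell_1(x,y)\le2^{5\eta n}.
$$
For $(X,Y)$ the first two conditions hold with probability $1-o(1)$.
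Suppose that every $y\in\cA$ belongs to a good pair $(x,y)$. The words $x'$
with $\Delta(x')\le\xi n$, including $x$, contribute at most
$(n+2^{5\eta n})\QQ(y|x)/|S|$ to $\nu\QQ(y)$. The other words satisfy
$y\in B_{x'}(p_0-\xi/2)$. Hence
\begin{equation}\label{good}
\nu\QQ(\cA)\le2^{-(D_0-5\eta)n+o(n)}
+\max_{x'\in L}\QQ\bigl(\cA\cap B_{x'}(p_0-\xi/2)\,|\,x'\bigr).
\end{equation}

{\sl Proof of part} (a). Let $s<1-h(p_0)$. Since $f_{p_0}(u)>u$ for $u<1$,
there are $0<R_1<h(p_0)$ and $0<c\le1/4$ such that \eqref{cond} holds for
$p=p_0*c$, all $R\in[R_1,h(p_0)]$ and all $\sigma\le s$. Use Lemma 7 with
$\omega=h^{-1}(R_1)$. Choose $0<\delta\le\xi/2$ with
$2\delta(\lambda_1-\lambda_0)\le\gamma c$. Then choose $R$ with
$\max\{R_1,h(p_0-\delta)\}<R<h(p_0)$.

By \eqref{P2}, with probability $1-o(1)$ we have
$Y\in SL_X(p_0)\setminus B_C(p_0-\delta)$. Then $\Delta(x')\le2\delta n$
for all $x'\in C$, so $\ell_1\le2^{\gamma cn}\ell_0$. Let $\cA$ consist of
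the points outside $B_C(p_0-\delta)$ that belong to good pairs. By Lemma 7,
$\mu_S\PP(\cA^c)\le4\eps$. The last term of \eqref{good} vanishes. Lemma 6
now gives $\Rmx(s)\le R<h(p_0)$. $\qquad\Box$

{\sl Proof of part} (c). Take $R=\Rav(s)$ and $\omega=h^{-1}(R)$. These
numbers, and therefore $\xi$ and $\gamma$, do not depend on $p_1<p_0$. Put
$\theta=\min\{1/4,2p_0/\lambda_0\}$. For all $p_1$ close enough to $p_0$,
\begin{equation}\label{close}
\lambda_1-\lambda_0\le\gamma\theta\lambda_0,\qquad p_1>p_0-\xi/2,\qquad
D(p_0-\xi/2\,\|\,p_1)\ge D_0.
\end{equation}
The last term of \eqref{good} is then at most $2^{-D_0n}$.

Let $c$ be the largest integer multiple of $\eta$ not exceeding
$\theta(s-\sigma)$. Only finitely many values of $c$ occur. Since
$f_{p_0}(R+s)=s+h(p_0)$ and $f_{p_0}'\le1-2p_0$, for $p=p_0*c$ we have
$$
f_p(R+\sigma)\ge f_{p_0}(R+\sigma)\ge\sigma+h(p_0)+2p_0(s-\sigma)
\ge\sigma+h(p_0)+\lambda_0c\ge\sigma+h(p).
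$$
By Lemma 7, $\ell_0\le2^{[4\eta-\gamma\theta(s-\sigma)]n}$ with probability
at least $1-3\eps$. Apply Lemma 7 again, with $c=0$ and with $\mu_L$ in
place of $\nu$. With probability at least $1-3\eps$, all
$x'\in L\setminus\{X\}$ satisfy
$\lambda_0\Delta(x')\le(s-\sigma+3\eta)n$. When both events occur,
\eqref{close} gives
$$
\ell_1\le2^{\gamma\theta(s-\sigma+3\eta)n}\,\ell_0\le2^{5\eta n}.
$$
So the set $\cA$ of all points in good pairs has
$\mu_S\PP(\cA^c)\le7\eps$. By \eqref{good} and Lemma 6,
$\Rmx(s)\le\Rav(s)$. This completes the proof of Theorem 2. $\qquad\Box$

\medskip
\hfill{\large\sl APPENDIX}

{\bf 1}. F u n c t i o n \ $J(a)$. Continuity and the values at $0$ and
$1/2$ follow directly from \eqref{defJ}. Let $0<a<1/2$. If $p_1<p_0$, then
$J'=\rho\lambda(b)>0$ and $\varphi'=\lambda(a)-\rho\lambda(b)>0$.

Let $p_0<p_1$. For $a',b'\in(0,1)$ let $G(a',b')$ be the maximum of
$H(\pi)-\lambda_1\tau(\pi)$ over the laws with means $a',b'$. The maximizer
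has the Gibbs form $\pi(x,y)\propto2^{-u'x-v'y-\lambda_1(x\oplus y)}$, and
$\nabla G=(u',v')$. With $z=2^{-\lambda_1}$, its marginals satisfy
\begin{equation}\label{marg}
\lambda(a')=u'+F(v'),\qquad\lambda(b')=v'+F(u'),\qquad
F(t)=\log\frac{2^t+z}{z2^t+1}.
\end{equation}
The function $F$ is odd, and
$$
F'(t)=\frac{1-z^2}{1+z^2+z(2^t+2^{-t})}\in(0,1).
$$
In particular, $F$ is strictly concave for $t\ge0$. Also
$F(\lambda(q))=\lambda(q*p_1)$.

Let $(u,v)$ correspond to $(a,b)$. Since $b<a*p_1$, we have
$\lambda(b)>F(\lambda(a))$. If $v\le0$, then \eqref{marg} would give
$u\le\lambda(a)+|v|$ and then $\lambda(b)\le F(\lambda(a))$. So $v>0$.
Likewise $u>0$, because $a<b*p_1$. From
\begin{equation}\label{JG}
J(a)=h(a)+h(b)-G(a,b)-\lambda_1p_0
\end{equation}
we get $J'=F(v)+\rho F(u)>0$ and $\varphi'=u-\rho F(u)>0$.

{\bf 2}. E x p a n s i o n \ i n e q u a l i t y. The next lemma is a form
of the strong small-set expansion theorem of Yu, Anantharam and Chen,
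combined with Yu's convexity theorem (see \cite{Yu}). We give a short proof
of the case we need. As in \cite{Yu}, it examines the stationary points of
a Lagrangian.

L e m m a \,8. {\it Let $p_0<p_1$, $0<a<1/2$, $b=a*p_0$, and let $k$ be
given by \eqref{defk}. If $|\Gamma|\le2^{h(a)n}$, then for any
$A\subseteq E^n$}
$$
\sum_{x\in\Gamma}\sum_{y\in A}k(x,y)\le
2^{\varphi(a)n}\max\{|A|,2^{h(b)n}\}.
$$

{\sl Proof}. Put $\theta_1=u/\lambda(a)$ and $\theta_2=v/\lambda(b)$. Both
lie in $(0,1)$. For a law $\pi$ of two bits with means $a',b'$ put
$$
\Psi(\pi)=H(\pi)-\lambda_1\tau(\pi)-\theta_1h(a')-\theta_2h(b').
$$
We claim that $\max\Psi=G(a,b)-\theta_1h(a)-\theta_2h(b)$.

If $\pi$ has a zero entry, then some zero entry shares a row or a column
with a positive one. Mixing in a small mass $t$ at that entry increases
$\Psi$ by at least $(1-\max\theta_i)\,t\log(1/t)-O(t)$. So the maximum is
attained at a stationary point of $G(a',b')-\theta_1h(a')-\theta_2h(b')$.
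By \eqref{marg}, stationarity means
$$
u'=uF(v')/F(v),\qquad v'=vF(u')/F(u).
$$
Thus $u'$ is a fixed point of an odd function that is strictly concave on
$[0,\infty)$. The only solutions are $(0,0)$ and $\pm(u,v)$, and the last
two give the same value. On the path $(u',v')=(tu,tv)$, $0\le t\le1$, both
$a'$ and $b'$ decrease. By the concavity of $F$ we have
$\lambda(a')\ge t\lambda(a)$ there, so the partial derivative
$tu-\theta_1\lambda(a')$ is nonpositive. The same holds for the other
partial derivative. Hence the value at $(u,v)$ is at least the value at
$(0,0)$, which proves the claim.

We may assume that $\Gamma$ and $A$ are nonempty. Let $(X,Y)$ have the law
on $\Gamma\times A$ proportional to $2^{-\lambda_1d(x,y)}$, with
normalizing sum $Z$. Then $\log Z=H(X,Y)-\lambda_1\EE d(X,Y)$. Expand
$H(X,Y)$, $H(X)$ and $H(Y)$ by the chain rule. Conditioning every term on
all preceding pairs of bits can only decrease the last two sums. Therefore
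$$
\log Z\le n\max\Psi+\theta_1H(X)+\theta_2H(Y)
\le nG(a,b)+\theta_2[\log|A|-nh(b)].
$$
The sum in the lemma is at most $2^{\lambda_1p_0n}Z$. By \eqref{JG},
$G(a,b)+\lambda_1p_0=\varphi(a)+h(b)$. So the sum is at most
$2^{\varphi(a)n}\,|A|^{\theta_2}\,2^{(1-\theta_2)h(b)n}$. $\qquad\Box$

\end{document}
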